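\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\G{{\cal G}}
\def\R{\mathbb{R}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{\bf A short derivation of the coloured $G$-Wishart normalizing constant for trees and some other graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf ABSTRACT}: \citet{MLG} computed the normalizing constant of the coloured $G$-Wishart distribution for a tree whose edges share one colour. Their proof determines a dual cone by optimization, evaluates an integral with the help of an induction on the tree, and obtains convergence from the asymptotics of Bessel functions. We give a proof that needs neither the optimization, nor the induction, nor the asymptotics.

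We first show, by comparison with a product of gamma integrals, that convergence holds for every graph whose vertices have different colours. For a tree, one change of variables then gives the constant, and the dual cone follows as a consequence.

Second, we recover the four other constants of that paper from two short calculations. A few misprints are corrected along the way.

\medskip
\noindent{\bf KEY WORDS}: Bessel function, conjugate prior, dual cone, Gaussian elimination, symmetries, trees.

\section{Introduction}
In a graphical Gaussian model with graph $G=(V,E)$, the precision matrix $K$ vanishes at every pair of distinct non-adjacent vertices. In the RCON models of \citet{HL}, the vertices and edges are also coloured, and entries of $K$ with the same colour are equal. The conjugate prior of \citet{DY} for such a model is called the coloured $G$-Wishart. Its moments and the marginal likelihood of the model are both obtained from its normalizing constant $I_\G(\delta,D)$.

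\citet{MLG} (henceforth MLG; numbers and comments refer to the arXiv version) evaluated this constant for five kinds of coloured graph. We regard their Theorem 4.1, which treats all trees with a single edge colour, as their main theorem. Its proof has four steps:
\begin{enumerate}
\item[(i)] the dual of the cone of precision matrices is found by minimizing a function of $|V|-1$ variables, with separate arguments for the boundary;
\item[(ii)] the diagonal of $K$ is integrated out in Cholesky coordinates;
\item[(iii)] the resulting powers of the diagonal entries of $D$ are identified by induction on the tree;
\item[(iv)] the remaining integral is shown to converge, using (i) and the behaviour of a Bessel function at zero and at infinity.
\end{enumerate}
The integral in (ii) goes back to \citet{MW}. The shortest treatment of it that we know is Proposition 6.1 of \citet{LW}, which merges (ii) and (iii) into one induction on the leaves. There the off-diagonal entries are fixed, so it does not replace (i) or (iv). More recently, \citet{CGIK} obtained product formulas for a large class of decomposable coloured graphs. Their regularity condition excludes the trees considered here once there are three vertices.

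Our proof keeps only step (ii), in the form of Gaussian elimination. The simplification comes from proving convergence \emph{before} integrating. A pivot never exceeds the diagonal entry from which it arises, and this bounds $I_\G(\delta,D)$ by a product of gamma integrals, with no description of the dual cone. Steps (i) and (iv) thus disappear. Rescaling the pivots leaves one factor for each edge, symmetric in its two endpoints, and this removes (iii).

The tools are classical. Elimination along a tree is used in the three papers on trees cited above. The compactness bound \eqref{coercive}, and the description of a dual cone as a domain of convergence, come from the Koszul--Vinberg theory of convex cones \citep[Chapter I]{FK}; the latter is also close to the propriety theorem of \citet{DY}. What we add is the way in which they are combined.

Section 3 deals with general graphs, and Section 4 states the explicit formulas, which are checked in Section 5. The complete proof of the main theorem consists of Lemma \ref{pivots}, Lemma \ref{finite} and the first proof in Appendix 1. The rest of the paper recovers the dual cones and the other theorems of MLG.

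\section{Preliminaries}
Let $V=\{1,\ldots,p\}$. A coloured graph $\G=({\cal V},{\cal E})$ is given by partitions ${\cal V}$ of $V$ and ${\cal E}$ of $E$ into colour classes. Let $M(\G)$ be the space of symmetric $p\times p$ matrices whose off-diagonal entries vanish outside $E$ and whose entries are constant on each class. The common values on the classes serve as coordinates, and $dK$ is Lebesgue measure in these coordinates. We write $|K|$ for the determinant and $\<K,D\>=\mathrm{tr}(KD)$.

The positive definite elements of $M(\G)$ form a cone $P_\G$. Since $M(\G)$ contains the identity, the closure $\bar P_\G$ consists of the positive semidefinite elements. The dual cone is
$$P_\G^*=\{D\in M(\G)\mid \<K,D\>>0\ \mbox{ for all } K\in\bar P_\G\setminus\{0\}\}.$$
Throughout, $\delta>0$ and $\lambda=\delta/2$. For any symmetric $D$ we put
\begin{equation}\label{I}
I_\G(\delta,D)=\int_{P_\G}|K|^{\lambda-1}e^{-\<K,D\>/2}\,dK\ \in(0,\infty].
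\end{equation}
When this is finite, the normalized integrand is the coloured $G$-Wishart density. As the integrand is positive, we may integrate in any order, whether or not the result is finite.

The Bessel function is $K_\lambda(z)=\int_0^\infty u^{2\lambda-1}e^{-z(u^2+u^{-2})/2}du$. We use it in the form
\begin{equation}\label{h}
h_\lambda(z)=\int_0^\infty y^{\lambda-1}e^{-(y+z^2/y)/2}\,dy=
\begin{cases}2z^\lambda K_\lambda(z),&z>0,\\ 2^\lambda\Gamma(\lambda),&z=0,\end{cases}
\end{equation}
where the first case is the substitution $y=zu^2$. The classical values of $K_{1/2}$ and $K_{3/2}$ \citep[\S3.71]{Wat} read, for $z\ge0$,
\begin{equation}\label{half}
h_{1/2}(z)=\sqrt{2\pi}\,e^{-z},\qquad h_{3/2}(z)=\sqrt{2\pi}\,(1+z)e^{-z}.
\end{equation}

For the graphs of Sections 4.2 and 4.3 we need two more items. One is the series ${}_2F_1(a,b;c;u)=\sum_{k\ge0}\frac{(a)_k(b)_k}{(c)_k}\frac{u^k}{k!}$, where $(a)_k=\Gamma(a+k)/\Gamma(a)$. The other is the Wishart integral \citep[Section 2.1]{Mui}: for an $r\times r$ matrix $A'>0$ and $\mu>(r-1)/2$,
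\begin{equation}\label{wishart}
\int_{X>0}|X|^{\mu-\frac{r+1}2}e^{-\<X,A'\>/2}dX=\frac{2^{r\mu}\Gamma_r(\mu)}{|A'|^{\mu}},\qquad
\Gamma_r(\mu)=\pi^{\frac{r(r-1)}4}\prod_{i=0}^{r-1}\Gamma\Big(\mu-\frac i2\Big).
\end{equation}

\section{The coloured $G$-Wishart distribution: general graphs}
\subsection{Convergence of the normalizing constant}
One step of Gaussian elimination is the map
\begin{equation}\label{step}
K=\begin{pmatrix}x&k^T\\k&L\end{pmatrix}\longmapsto K'=L-\frac{kk^T}{x}.
\end{equation}
The matrix $K$ is positive definite if and only if $x>0$ and $K'$ is positive definite, and then $|K|=x|K'|$. Repeating the step produces the pivots $x_1=x,x_2,\ldots,x_p$.

\begin{lemma}\label{pivots}
Fix the off-diagonal entries of $K$, and let $a=(a_1,\ldots,a_p)$ be its diagonal. The map $a\mapsto(x_1,\ldots,x_p)$ is a bijection from $\{a\mid K>0\}$ onto $(0,\infty)^p$ with Jacobian $1$. Moreover, $|K|=\prod_ix_i$ and $x_i\le a_i$.
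\end{lemma}
\begin{proof}
By \eqref{step}, $x_i$ equals $a_i$ minus a nonnegative function of $a_1,\ldots,a_{i-1}$, which is defined and smooth where $x_1,\ldots,x_{i-1}>0$. Hence any positive $x_1,\ldots,x_p$ determine $a_1,\ldots,a_p$ in turn, and the Jacobian matrix is triangular with unit diagonal. The product formula follows from $|K|=x|K'|$.
\end{proof}

\begin{lemma}\label{finite}
If the vertices of $\G$ all have different colours, then $I_\G(\delta,D)$ is finite for all $\delta>0$ and $D\in P_\G^*$.
\end{lemma}
\begin{proof}
For any norm on $M(\G)$, the function $\<\cdot,D\>$ has a positive minimum $2\varepsilon$ on the compact set $\{K\in\bar P_\G\mid\|K\|=1\}$. Thus
\begin{equation}\label{coercive}
\<K,D\>\ge2\varepsilon\|K\|,\qquad K\in P_\G.
\end{equation}
Let $b$ be the vector of edge coordinates of $K$, and choose $\|K\|=\sum_i|a_i|+\|b\|$. Since $a_i\ge x_i$, Lemma \ref{pivots} gives
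$$I_\G(\delta,D)\le\Big(\int_0^\infty x^{\lambda-1}e^{-\varepsilon x}dx\Big)^p\int e^{-\varepsilon\|b\|}db,$$
which is finite.
\end{proof}

The next lemma is used only to identify dual cones.

\begin{lemma}\label{dual}
Let $\G$ be any coloured graph, $\delta\ge2$ and $D\in M(\G)$. Then $I_\G(\delta,D)$ is finite if and only if $D\in P_\G^*$.
\end{lemma}
\begin{proof}
If $D\in P^*_\G$, then \eqref{coercive} holds for the same reason as before, and $|K|^{\lambda-1}$ grows at most polynomially. So the integral converges. Otherwise, take $K_0\in\bar P_\G\setminus\{0\}$ with $\<K_0,D\>\le0$. Adding $K_0$ to $K$ does not decrease the integrand of \eqref{I}. If $B\subset P_\G$ is a small ball, the translates $B+mK_0$, $m=0,1,\ldots$, are disjoint subsets of $P_\G$, and each contributes at least as much as $B$. So the integral diverges.
\end{proof}

\subsection{The density in Cholesky coordinates}
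For completeness we include Theorem 3.1 of MLG, on which their sampler is based; it is not used later. The coordinates are those of \citet{AM}, and the argument is that of MLG with their two Jacobians merged into one.

For $D>0$, write $D^{-1}=Q^TQ$ and $K=(\Psi Q)^T(\Psi Q)$, where $Q$ and $\Psi$ are upper triangular with positive diagonal. Order the positions $(i,j)$, $i\le j$, lexicographically, and let $F$ consist of the first position of each colour class. Let $\rho_i$ and $\kappa_i$ be the numbers of elements of $F$ in row $i$ and in column $i$. In the notation of MLG, $\rho_i=p-i+1-v_i^G$ and $\kappa_i=i-d_i^G$.

\begin{theorem}
If $K$ has the coloured $G$-Wishart distribution with $D>0$, then $\Psi_F=(\Psi_{ij})_{(i,j)\in F}$ has, on its range, the density
$$\frac{2^{|{\cal V}|}}{I_\G(\delta,D)}\prod_{i=1}^pQ_{ii}^{\delta-2+\rho_i+\kappa_i}\,\Psi_{ii}^{\delta-2+\rho_i}\ \exp\Big(-\frac12\sum_{i\le j}\Psi_{ij}^2\Big).$$
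\end{theorem}
\begin{proof}
For $i\le j$, the entry $K_{ij}$ equals $Q_{ii}Q_{jj}\Psi_{ii}\Psi_{ij}$ plus a polynomial in the entries of $\Psi$ that precede $(i,j)$. For $(i,j)\notin F$, the constraint is that $K_{ij}$ equals zero or an earlier entry of $K$. It determines $\Psi_{ij}$ smoothly from earlier entries, subject, when $i=j$, to the open condition that the value found for $\Psi_{ii}^2$ be positive. Hence $\Psi_F\mapsto K_F$ is a smooth bijection from an open set onto $P_\G$. Its Jacobian matrix is triangular, with determinant $2^{|{\cal V}|}\prod_{(i,j)\in F}Q_{ii}Q_{jj}\Psi_{ii}$. Finally, $|K|=\prod_i(Q_{ii}\Psi_{ii})^2$ and $\<K,D\>=\sum_{i\le j}\Psi_{ij}^2$.
\end{proof}

\section{The exact normalizing constant in some special cases}
For each graph we state the dual cone and then the constant. The proofs are in Appendix 1.

\subsection{Trees with a single edge colour}
Let $G$ be a tree with $p\ge2$ vertices, all of different colours, whose edges form one colour class. Let $d_i$ be the degree of vertex $i$. Write $m(a,b)$ for the element of $M(\G)$ with diagonal $a\in\R^p$ and value $b\in\R$ on the edges. For $D=m(a',b')$ with all $a_i'>0$, put
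$$w_{ij}=\sqrt{a_i'a_j'},\qquad W=\sum_{(i,j)\in E}w_{ij},\qquad\beta=(p-1)b',$$
each edge being counted once. Let $\sigma_k$ be the $k$th elementary symmetric function of the $w_{ij}$, $(i,j)\in E$.

\begin{proposition}\label{treecone}
For this tree, $P_\G^*=\{m(a',b')\mid a'_1,\ldots,a'_p>0,\ |\beta|<W\}$.
\end{proposition}

We now come to the main theorem. Its proof does not use Proposition \ref{treecone}.

\begin{theorem}[MLG, Theorem 4.1]\label{tree}
For $\delta>0$ and $D=m(a',b')\in P_\G^*$, the constant $I_\G(\delta,D)$ is finite and equals
\begin{equation}\label{main}
2^{\frac\delta2+p-1}\,\Gamma\Big(\frac\delta2\Big)\prod_{i=1}^p(a_i')^{\frac{(d_i-2)\delta}4}
\int_{-\infty}^\infty|b|^{\frac{(p-1)\delta}2}e^{-\beta b}\prod_{(i,j)\in E}K_{\delta/2}(w_{ij}|b|)\,db.
\end{equation}
In particular,
\begin{align}
I_\G(1,D)&=(2\pi)^{\frac p2}\prod_{i=1}^p(a_i')^{-\frac12}\Big[\frac1{W-\beta}+\frac1{W+\beta}\Big],\label{one}\\
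I_\G(3,D)&=(2\pi)^{\frac p2}\prod_{i=1}^p(a_i')^{-\frac32}\sum_{k=0}^{p-1}k!\,\sigma_k\Big[\frac1{(W-\beta)^{k+1}}+\frac1{(W+\beta)^{k+1}}\Big].\label{three}
\end{align}
\end{theorem}
These formulas correct misprints in the original statement; see Section 5.

\subsection{A clique joined to $n$ vertices of one colour}
Three of the examples of MLG belong to one family. Let $r,n\ge1$ and ${\bf 1}=(1,\ldots,1)^T\in\R^r$. Let $M(\G)$ consist of the matrices
$$l(A,b,c)=\begin{pmatrix}A&{\bf 1}b^T\\ b{\bf 1}^T&cI_n\end{pmatrix},$$
where $A$ is any symmetric $r\times r$ matrix, $b\in\R^n$ and $c\in\R$. For $D=l(A',b',c')$, put
$$s={\bf 1}^TA'{\bf 1},\quad\Delta=nc's-r^2\|b'\|^2,\quad\mu=\frac{\delta+r-1}2,\quad\nu=1+\frac{n(\delta-1)}2.$$

\begin{proposition}\label{cliquecone}
For this graph, $P_\G^*=\{l(A',b',c')\mid A'>0,\ \Delta>0\}$.
\end{proposition}

\begin{theorem}\label{clique}
For $\delta>\max(0,1-2/n)$ and $D\in P_\G^*$,
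$$I_\G(\delta,D)=2^{r\mu+\nu}(2\pi)^{n/2}\,\Gamma_r(\mu)\Gamma(\nu)\,s^{\nu-n/2}\,|A'|^{-\mu}\Delta^{-\nu}.$$
\end{theorem}
The case $r=1$ is the star with leaves of one colour, which Theorem 4.2 of MLG treats for $\delta\ge1$. The cases $(r,n)=(2,1)$ and $(2,2)$ are the triangle and the four-vertex graph of their Theorems 4.4 and 4.5. The proof is an elementary block elimination, of the kind developed in general by \citet{CGIK}.

\subsection{The star with a single vertex colour}
Take $r=1$ above, and let $M(\G)$ consist of the matrices $l(a,b,a)$. For $D=l(a',b',a')$, put $\gamma=(n+1)a'/2$ and $N=(n+1)\delta/2$.

\begin{proposition}\label{starcone}
For this star, $P_\G^*=\{l(a',b',a')\mid\|b'\|<\gamma\}$.
\end{proposition}

\begin{theorem}\label{star}
For $\delta>0$ and $D\in P_\G^*$,
$$I_\G(\delta,D)=\frac{\pi^{n/2}\,\Gamma(N)\Gamma(\frac\delta2)}{\gamma^N\,\Gamma(\frac{n+\delta}2)}\ {}_2F_1\Big(\frac N2,\frac{N+1}2;\frac{n+\delta}2;\frac{\|b'\|^2}{\gamma^2}\Big).$$
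\end{theorem}
This is Theorem 4.3 of MLG, with the area $C_n=2\pi^{n/2}/\Gamma(n/2)$ of the unit sphere written out. They describe the dual cone by $\|b'\|<a'$, which for $n>1$ gives only part of it.

\section{Checks against known values}
Theorem \ref{tree} differs from the statement printed in MLG in three places.

First, the power of $|b|$ in \eqref{main} is printed there as $p\delta/2$. The value $(p-1)\delta/2$ appears in their proof, and it is forced by the homogeneity $I_\G(\delta,tD)=t^{-p\delta/2-1}I_\G(\delta,D)$.

Second, the square roots in $W$ are missing from their version of \eqref{one}.

Third, their version of \eqref{three} has an extra factor $1/2$ and a minus sign between the two fractions, which would make the constant vanish at $b'=0$. For $p=2$ and $D=I_2$, formulas \eqref{one} and \eqref{three} give $4\pi$ and $8\pi$, as does the Wishart integral \eqref{wishart}.

As a further check, differentiating the logarithm of \eqref{one} gives the mean of $K=m(a,b)$ when $\delta=1$:
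$$\mathbb E(b)=-\frac{2\beta}{W^2-\beta^2},\qquad
\mathbb E(a_i)=\frac1{a_i'}\Big(1+\frac{W^2+\beta^2}{W(W^2-\beta^2)}\sum_{j\sim i}w_{ij}\Big),$$
where the sum is over the neighbours of $i$. The tree in Appendix 2 of MLG has edges $14,24,34,45,56,57$, with $a'=(1,2,5,25,6,3,4)$ and $b'=2$. We obtain $\mathbb E(b)\approx-0.01298$ and
$$\mathbb E(a)\approx(1.12945,\ 0.59154,\ 0.25789,\ 0.07676,\ 0.25896,\ 0.36995,\ 0.28171).$$
Truncated to four decimals, these are the means reported there.

\appendix
\section*{Appendix 1}
\subsection*{Proofs of Section 4}

\begin{proof}[Proof of Theorem \ref{tree}]
Finiteness is Lemma \ref{finite}. Testing $D$ against the diagonal matrices of rank one in $\bar P_\G$ shows that every $a_i'$ is positive.

Number the vertices by removing leaves one at a time. Each $i<p$ then has exactly one neighbour $j_i>i$, and the pairs $(i,j_i)$ list the edges. For $K=m(a,b)$, the $i$th elimination step \eqref{step} therefore subtracts $b^2/x_i$ from the diagonal entry at $j_i$ and changes no other remaining entry. Thus $a_j=x_j+\sum_{i:\,j_i=j}b^2/x_i$. In terms of $y_i=a_i'x_i$,
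$$\<K,D\>=\sum_{j}a_j'a_j+2\beta b=y_p+\sum_{i<p}\Big(y_i+\frac{w_{ij_i}^2b^2}{y_i}\Big)+2\beta b.$$
By Lemma \ref{pivots}, $|K|^{\lambda-1}da=\prod_i(a_i')^{-\lambda}y_i^{\lambda-1}dy_i$, and $y$ ranges over $(0,\infty)^p$. The variables $y_i$ separate, and the definition of $h_\lambda$ gives
\begin{equation}\label{key}
I_\G(\delta,D)=h_\lambda(0)\prod_{i=1}^p(a_i')^{-\lambda}\int_{-\infty}^\infty e^{-\beta b}\prod_{(i,j)\in E}h_\lambda(w_{ij}|b|)\,db.
\end{equation}
This is \eqref{main}, by \eqref{h} and because $\prod_{(i,j)\in E}w_{ij}=\prod_i(a_i')^{d_i/2}$.

For $\delta=1$ or $3$, inserting \eqref{half} in \eqref{key} gives
\begin{equation}\label{odd}
I_\G(\delta,D)=(2\pi)^{p/2}\prod_{i=1}^p(a_i')^{-\lambda}\int_{-\infty}^\infty q_\delta(|b|)\,e^{-W|b|-\beta b}\,db,
\end{equation}
where $q_1(t)=1$ and $q_3(t)=\prod_{(i,j)\in E}(1+w_{ij}t)=\sum_k\sigma_kt^k$. The integral in \eqref{odd} is known to be finite, so $|\beta|<W$. Applying $\int_0^\infty t^ke^{-ct}dt=k!/c^{k+1}$ on each half-line yields \eqref{one} and \eqref{three}.
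\end{proof}

\begin{proof}[Proof of Proposition \ref{treecone}]
We have seen that the conditions $a_i'>0$ are necessary. The derivation of \eqref{odd} used nothing else about $D$. Under these conditions, therefore, $I_\G(3,D)$ is finite exactly when $|\beta|<W$. Now apply Lemma \ref{dual}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cliquecone} and Theorem \ref{clique}]
Testing against the matrices $l(vv^T,0,0)$ shows that $D\in P_\G^*$ requires $A'>0$. Assume this, so that $s>0$. For $K=l(A,b,c)$ with $c>0$, eliminating the block $cI_n$ leaves $X=A-c^{-1}\|b\|^2{\bf 1}{\bf 1}^T$. In the coordinates $(X,b,c)$ the cone is $\{X>0,\ c>0\}$, the Jacobian is $1$, and
$$|K|=c^n|X|,\qquad\<K,D\>=\<X,A'\>+\frac sc\|b\|^2+2r\,b^Tb'+ncc'.$$
The integral in $X$ is \eqref{wishart}. The Gaussian integral in $b$ equals $(2\pi c/s)^{n/2}e^{cr^2\|b'\|^2/(2s)}$. Hence
$$I_\G(\delta,D)=\frac{2^{r\mu}\Gamma_r(\mu)}{|A'|^\mu}\Big(\frac{2\pi}s\Big)^{n/2}\int_0^\infty c^{\nu-1}e^{-c\Delta/(2s)}dc.$$
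The last integral is finite exactly when $\nu>0$ and $\Delta>0$, and it then equals $\Gamma(\nu)(2s/\Delta)^\nu$. Lemma \ref{dual} with $\delta=2$ gives the proposition. Since $\nu>0$ means $\delta>1-2/n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{starcone} and Theorem \ref{star}]
The nonzero elements of $\bar P_\G$ are the matrices $K=l(a,ay,a)$ with $a>0$ and $\|y\|\le1$. For these,
$$|K|=a^{n+1}(1-\|y\|^2),\qquad\<K,D\>=2a(\gamma+y^Tb'),\qquad dK=a^n\,da\,dy.$$
The middle identity proves the proposition.

Now let $u=\|b'\|^2/\gamma^2<1$. Integrating in $a$, and rotating $y$ so that $y^Tb'=\|b'\|y_1$, we get
$$I_\G(\delta,D)=\frac{\Gamma(N)}{\gamma^N}\int_{\|y\|<1}(1-\|y\|^2)^{\lambda-1}(1+\sqrt u\,y_1)^{-N}dy.$$
The binomial series of the last factor converges uniformly on the ball, and its odd terms integrate to zero. The coefficient of $u^ky_1^{2k}$ is
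$$\frac{(N)_{2k}}{(2k)!}=\frac{(\frac N2)_k(\frac{N+1}2)_k}{k!\,(\frac12)_k}.$$
Dirichlet's integral in the variables $y_i^2$ gives
$$\int_{\|y\|<1}y_1^{2k}(1-\|y\|^2)^{\lambda-1}dy=\frac{\pi^{n/2}\Gamma(\lambda)}{\Gamma(\lambda+\frac n2)}\,\frac{(\frac12)_k}{(\lambda+\frac n2)_k}.$$
Multiplying the last two expressions, and summing against $u^k$, proves the theorem.
\end{proof}

\end{document}
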